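# On Approximating Length Constrained Maximum Flow in Parallel and in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Length Constrained Maximum Flow Problem (LCMF) in a directed network with $n$ nodes, $m$ links, integer capacities at most $U$, non-negative integer lengths and path length bound $L$. The approximation scheme of Kodialam and Lakshman routes one path per iteration, and its iteration bound is linear in $m$. We give a randomized $(1-\epsilon)$-approximation scheme whose number of iterations is polynomial in $1/\epsilon$ and $\Lambda=\lceil\log_2(mU(L+2)/\epsilon)\rceil$. Each iteration is an ordinary minimum cost flow computation. The length bound is met exactly, and the paths are returned in compressed form.

Up to factors polynomial in $\Lambda/\epsilon$, the scheme runs in expected time $m$. On networks without parallel links it also runs with expected work $m+n^{3/2}$ and depth $\sqrt n$, up to such factors. With polynomial work, its expected depth is polynomial in $\Lambda/\epsilon$ alone. This is an RNC approximation scheme when $\log L$, $\log U$ and $1/\epsilon$ are polylogarithmic in $m$.

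## 1 Introduction

This paper asks how much harder a maximum flow computation becomes when every path must obey a length bound. We show that, for approximate solutions and integer data, the problem is no harder than minimum cost flow, apart from factors polynomial in $1/\epsilon$ and in the logarithms of the input parameters. This holds for sequential time and for parallel depth.

### Path Length Restrictions in Networks

Kodialam and Lakshman [15] motivate the problem by limits on signal degradation in optical networks and on delay, jitter and loss in packet networks. Such limits are often strict, so a path that is slightly too long is of no use. The lengths may also be measured in fine units, so that $L$ is large. We therefore want to meet the bound exactly, at a cost that depends on $L$ only through $\log L$.

### Algorithmic Aspects

LCMF with general lengths is NP-hard [5]. The main theorem of [15] gives an approximation scheme with running time
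$$O\left(m\left\lceil \tfrac1\epsilon\log_{1+\epsilon}L\right\rceil T_{LCLP}\right),$$
where $T_{LCLP}=O(mn\log n+mn/\epsilon)$ is the time to approximate one length constrained lightest path [16]. This is $m^2n/\epsilon^3$ up to logarithms. Altmanová, Kolman and Voborník [2] give schemes of the same type, also at least quadratic in $m$.

The closest parallel result is due to Haeupler, Hershkowitz and Saranurak [13]. For positive integer lengths and polynomially bounded data, they obtain deterministic parallel time $\tilde O(L^{17}/\epsilon^9)$ with $m$ processors. Here $\tilde O$ hides polylogarithmic factors. The algorithms of [12] are for undirected networks and allow slack in the length.

We reduce LCMF to $O(\Lambda^{14}/\epsilon^9)$ minimum cost flow computations, on networks that are larger than the input by a factor $O(\Lambda^3/\epsilon^2)$ (Theorem 8). Known flow algorithms then give the following expected bounds (Corollary 9), where $\kappa=(\Lambda/\epsilon)^{O(1)}$.

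| Setting | Work | Depth |
|---|---|---|
| Sequential | $m\kappa$ | |
| Parallel, no parallel links | $(m+n^{3/2})\kappa$ | $\sqrt n\,\kappa$ |
| Parallel | $m^{O(1)}\kappa$ | $\kappa$ |

The last line replaces the polynomial dependence on $L$ in the depth of [13] by a polylogarithmic one, at the price of randomization and more work. We know of no earlier scheme of polylogarithmic depth for general hop bounds, even with unit lengths. Our exponents are large, so the scheme of [15] remains faster when $\epsilon$ is very small or the numbers are very long.

Several ingredients come from earlier work. Ashvinkumar [3] tracks a resource by a random counter with few values and shows that the counter stays accurate along adaptively chosen paths. We use a Bernoulli version of his Poisson clocks. Refining a potential through reduced costs is the classical scaling method [10]. Our outer loop is the multiplicative weights method for packing [11, 18], with whole flows as steps, as in the flow boosting of [12]. Our inner loop adjusts targets multiplicatively between flow computations, in the spirit of congestion balancing [6]. Multicommodity flow has also been reduced to single commodity computations [8].

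The new step is to make an ordinary network flow imitate the random counter. If the imitation succeeds, a constant fraction of the flow lies on short, light paths, and these can be extracted in parallel. If it fails, the dual solutions combine into a better potential.

## 2 Problem Definition

**Length Constrained Maximum Flow (LCMF)**

**Input**

A directed network $G=(V,E)$ with integer capacities $1\le u(e)\le U$ and integer lengths $l(e)\ge0$, distinct nodes $s,t$, and an integer $L\ge 0$.

**Output**

A flow of maximum value on $s$–$t$ paths of length at most $L$ that respects the capacities.

We call a flow *feasible* if it satisfies both kinds of constraint, and write OPT for the maximum value. We delete loops, links longer than $L$ and links leaving $t$, and assume that some link remains. We take $m\ge n$ as an upper bound on the number of links, and let $0<\epsilon\le1/2$. Parallel bounds refer to the PRAM, where *work* is the total number of operations and *depth* is the parallel time.

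Three obstacles shape the algorithm.

### 2.1 The Paths Cannot All Be Listed

Suppose that $\Omega(m)$ unit capacity links feed a chain of $\Omega(n)$ links of large capacity. Listing the paths of a near-optimal flow then takes $\Omega(mn)$ space.

We therefore return a flow in *compressed form*. This is a list of symbols, each denoting the empty walk, one link, or the concatenation of two earlier symbols, with nesting depth $O(\Lambda)$. Some symbols denote $s$–$t$ walks and are assigned an amount of flow. The total flow on each link is returned too. Repeated links count with multiplicity in lengths and in link flows. Deleting the cycles of a walk preserves feasibility, so allowing walks does not change OPT.

### 2.2 Averages Are Not Enough

A primal-dual method assigns weights to the links and needs paths that are both short and light. Linear constraints on link flows control only averages. Consider one path of weight $0$ and length $L+1$, and another of weight $2$ and length $L-1$. Their even mixture has average weight $1$ and average length $L$, although neither path meets both bounds.

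### 2.3 Layered Networks Are Too Large

Recording the length traveled takes $L+1$ copies of each node. Recording the weight, with deterministic rounding on every link, takes about $n/\epsilon$ copies. Random rounding needs far fewer. However, it prescribes the proportions in which flow must split between two layers, and this is not a network flow constraint.

## 3 Some Related Problems

### 3.1 Length Constrained Lightest Path (LCLP) Problem

LCLP asks for an $s$–$t$ path of minimum weight among those of length at most $L$. It is the subproblem solved in each iteration of [15]. If both length and weight may err by a factor $1+\epsilon$, it can be solved in $o(mn)$ time [4], and in fact in near-linear time [3]. Using these algorithms in [15] would still give time quadratic in $m$, and would relax the length bound. We do not use an LCLP subroutine.

### 3.2 Minimum Cost Flow (MCF) Problem

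**Input**

A directed network with $n'$ nodes and $m'\ge n'$ arcs, with integer supplies, capacities and costs of absolute value at most $C$, where $C\ge2$.

**Output**

An integral flow of minimum cost that meets the supplies and capacities.

We use three known randomized algorithms for MCF.

* **(A)** Expected time $m'\log^{O(1)}(n'+C)$, with parallel arcs allowed (Wice [19, Theorem 2.1]).
* **(B)** Work $\tilde O((m'+n'^{3/2}\log C)\log C)$ and depth $\tilde O(\sqrt{n'}\log C)$, correct with high probability (van den Brand, Gholizadeh, Jiang and de Vos [7, Theorem 1.2]).
* **(C)** Work $(m'C)^{O(1)}$ and depth $\log^{O(1)}(m'C)$, correct with high probability, by the standard reduction to minimum weight perfect matching [14, 17].

By a *call* we mean an MCF computation that also returns optimal node prices, and in which arcs of non-negative cost may have infinite capacity.

A call reduces to two plain MCF computations. First replace each infinite capacity by the total supply plus the sum of the finite capacities. By flow decomposition, this does not change the optimal value. Optimal prices are given by shortest path distances in the residual network of the original instance, from a new root joined to every node at cost zero [1].

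To find these distances, send one unit from the root to every node at minimum cost, giving all arcs capacity $n'$. Every arc with positive flow is then tight for the distances. They can therefore be read off a spanning tree of these arcs, in near-linear work and polylogarithmic depth. The prices certify optimality, so an incorrect answer from (B) or (C) can be detected and the computation repeated.

## 4 Approximation Algorithm for LCMF Problem

Let $\mathcal P_L$ be the set of $s$–$t$ paths of length at most $L$. The dual of the path formulation of LCMF is
$$\min\sum_e u(e)w(e)\qquad\text{subject to}\qquad w(P)\ge1\quad\forall P\in\mathcal P_L,\qquad w\ge0 .$$
We call a feasible $w$ a *dual solution*. Its value is at least OPT.

Put $\delta=1/\lceil5/\epsilon\rceil$, $L'=L+1$ and $\Delta_j=(3/4)^jL'$. Let $J$ be the least integer with $\Delta_J<1/2$. Define the integers
$$D=\frac{8(2J+3)\lceil\ln(64L')\rceil}{\delta},\qquad N=\frac{(2J+3)D}{\delta},$$
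$$K=N+(2J+1)D+1,\qquad Q=256mK .$$
Then $J=O(\Lambda)$, $K=O(\Lambda^3/\epsilon^2)$, and
$$K+1\le(1+\delta)N\le 2N,\qquad \xi:=e^{-D^2/(4K)}\le\frac1{64L'} .$$
One unit of weight will correspond to $N$ levels of a counter. The counter stops at level $K$, and $D$ bounds its likely error.

### 4.1 Levels and Potentials

A *random rounding* of a number $p\ge0$ with fractional part $q$ equals $\lfloor p\rfloor+1$ with probability $q$, and $\lfloor p\rfloor$ otherwise.

**Lemma 1** *Let $X_1,X_2,\dots$ be random roundings of $p_1,p_2,\dots\ge0$, each made with fresh randomness. Suppose that the number of steps is bounded.*

*(a) If the $p_i$ are fixed and $\sum p_i\le K$, then $\sum X_i\le\sum p_i+D$ with probability at least $1-\xi$.*

*(b) Suppose that each $p_i$, and the decision to stop, may depend on the past, and that the process stops no later than the first time $\sum X_i\ge K$. Then, with probability at least $1-\xi$, we have $\sum X_i\ge\sum p_i-D$ at all times.*

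**Proof:**
Let $q_i$ be the fractional part of $p_i$, and let $\theta=D/(2K)\le1$. Given the past and $p_i$,
$$\mathbb E\,e^{x(X_i-p_i)}\le \exp\big(q_i(e^x-1-x)\big).$$
The right side is at most $e^{q_i\theta^2}$ for $x=\theta$, and at most $e^{q_i\theta^2/2}$ for $x=-\theta$. In (a), Markov's inequality bounds the failure probability by $e^{-\theta D+\theta^2K}=\xi$.

In (b), the quantity $\exp\big(\theta\sum(p_i-X_i)-\frac{\theta^2}2\sum q_i\big)$ is a supermartingale that starts at $1$. Consider the first step at which $\sum(p_i-X_i)>D$. Before this step, $\sum X_i<K$ and hence $\sum p_i<K+D$. After it, $\sum q_i\le K+D+1\le2K$. The supermartingale is then at least $e^{\theta D-\theta^2K}=1/\xi$, which happens with probability at most $\xi$. □

A *scaled weight* $p$ assigns a non-negative multiple of $1/Q$ to each link. A *state* is a pair $(v,k)$ with $v\in V$ and level $k\in\{0,\dots,K\}$. It is *terminal* if $v=t$ or $k=K$. We extend every function on states to real levels by linear interpolation on $[0,K]$, and keep it constant above $K$.

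A *potential* for $p$ is a function $\pi$ on states with the following properties.

* **(P1)** $\pi(t,k)=0$ for $k<K$. For every $v$, the function $\pi(v,\cdot)$ is non-negative and non-decreasing, and $\pi(v,K)=L'$.
* **(P2)** $\pi(v,k)\le l(e)+\pi(v',k+p(e))$ for every link $e=(v,v')$ and every integer $k\ge0$.

Note that (P2) follows from (P1) whenever $k+p(e)\ge K$. The function that is $0$ below level $K$ and $L'$ at level $K$ is a potential for every $p$. We call it the *trivial* potential.

**Lemma 2** *Let $\pi$ be a potential for $p$. For every walk $W$ from $s$ to $v$ and every integer $k\ge0$,*
$$\pi(s,k)\le l(W)+\pi\big(v,k+p(W)+D\big)+\tfrac1{64}.$$

**Proof:**
If $p(W)>K$, the potential on the right equals $L'$ and the claim is clear. Otherwise round the scaled weights along $W$ independently, and let $X$ be their sum. Interpolation is the same as averaging over a random rounding. Repeated use of (P2) therefore gives $\pi(s,k)\le l(W)+\mathbb E\,\pi(v,k+X)$. By (P1) and Lemma 1(a), the expectation is at most $\pi(v,k+p(W)+D)+\xi L'$. □

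### 4.2 One Stage

Fix an amount of flow $\nu>0$. Stage $j$, where $0\le j<J$, starts with a scaled weight $p$ and a potential $\pi$ for $p$ such that
$$\pi(s,2Dj)\ge L'-\Delta_j. \tag{1}$$
It either finds a flow of value $\nu/16$ on short, light walks, or raises $p$ slightly and establishes (1) for $j+1$.

Write $\Delta=\Delta_j\ge 1/2$, and let $\sigma$ be the non-terminal state $(s,2D(j+1))$. If $\pi(\sigma)\ge L'-3\Delta/4$, then (1) already holds for $j+1$ and the stage ends. So assume
$$L'-\Delta\le\pi(\sigma)<L'-\tfrac34\Delta, \tag{2}$$
where the first inequality follows from (1) and (P1).

**The layered network.** Put $b(e)=\infty$ if $u(e)\ge2K\nu$. Otherwise let $b(e)$ be $u(e)/(2K\nu)$ rounded down to a multiple of $1/Q$.

The nodes of the network $H$ are the states and a sink. Every terminal state has an uncapacitated arc of cost $0$ to the sink. A non-terminal state $(v,k)$ has the following outgoing arcs.

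* An uncapacitated *quit* arc to the sink, of cost $1$.
* An uncapacitated *skip* arc to $(v,k+1)$, of cost $\lambda(v,k)=(\pi(v,k+1)-\pi(v,k))/\Delta$.
* For each link $e=(v,v')$, the arcs of the *move* $i=(e,k)$. Each has capacity $b(e)$ and cost
$$c_i=\frac{l(e)+\pi(v',k+p(e))-\pi(v,k)}{\Delta}.$$

If $k+p(e)$ is an integer or is at least $K$, the move has a single arc, to $(v',\min\{k+p(e),K\})$, and we put $q_i=0$. Otherwise the move is *split*, and $q_i$ is the fractional part of $p(e)$. A split move has a lower arc to $(v',k')$ and an upper arc to $(v',k'+1)$, where $k'=k+\lfloor p(e)\rfloor$. For such a move, put $\lambda_i=(\pi(v',k'+1)-\pi(v',k'))/\Delta$.

All costs are non-negative by (P1) and (P2). We discard every arc of cost greater than $1$.

Let $f$ be a unit flow in $H$ from $\sigma$ to the sink, with cost $c(f)$. For a split move $i$, let $f_i^0$ and $f_i^1$ be the flows on its lower and upper arcs. Put
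$$r_i=q_if_i^0-(1-q_i)f_i^1 .$$
Thus $r_i=0$ exactly when $f$ splits in the proportions of a random rounding.

**The calls.** To make $r_i$ small, we give its two terms a common target $a_i\ge0$. With slightly rounded costs $\hat c\le c$, we solve
$$\min_f\ \ \hat c(f)+\sum_{i\text{ split}}\Big(|q_if_i^0-a_i|+|(1-q_i)f_i^1-a_i|\Big) \tag{3}$$
over the unit flows that respect the capacities of $H$. The quit arc at $\sigma$ makes this problem feasible.

Up to an additive constant, (3) is an MCF problem. Replace a lower arc by two parallel arcs. The first has capacity $\min\{b(e),a_i/q_i\}$ and cost $\hat c_i-q_i$. The second has the remaining capacity and cost $\hat c_i+q_i$. Treat an upper arc in the same way, with $1-q_i$ in place of $q_i$.

We will choose $a_i\le K$ to be a multiple of $q_i(1-q_i)/Q$. All finite capacities are then multiples of $1/Q^2$ and are at most $KQ$. By Section 3.2, the returned flow, summed over all arcs, is at most an integer $\Gamma=O(m^2K^3Q)$ that does not depend on the costs. Define $\hat c$ by rounding each cost down to a multiple of $1/(16Q\Gamma)$. The returned flow then satisfies
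$$c(f)\le\hat c(f)+\tfrac1{16}. \tag{4}$$
After scaling, (3) is one call with integer data bounded by $(mK)^{O(1)}$.

**The dual information.** Let $\phi$ be optimal prices, equal to $0$ at the sink. For an arc of $H$ from $x$ to $x'$, let $h$ be its cost function in (3), and put $\tau=\phi(x)-\phi(x')$. By duality, the optimal value of (3) is $\phi(\sigma)$ plus the sum over arcs of $\min_z(h(z)-\tau z)$, where $z$ ranges from $0$ to the capacity.

For an arc of a split move, let $\beta$ be its coefficient $q_i$ or $1-q_i$. Writing $|\beta z-a_i|=\max_{|\alpha|\le1}\alpha(\beta z-a_i)$ shows that this minimum equals
$$\max_{|\alpha|\le1}\ \big(-a_i\alpha-b(e)y\big),\qquad\text{where } y=(\tau-\hat c_i-\beta\alpha)^+ .$$
Here $x^+=\max\{x,0\}$ and $\infty\cdot0=0$. A maximizer is found among $-1$, $1$ and $(\tau-\hat c_i)/\beta$. For a move with one arc, the minimum is $-b(e)y$ with $y=(\tau-\hat c_i)^+$. On every other arc, $\tau$ is at most the cost and the minimum is $0$.

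Let $g_i\in[-2,2]$ be the sum of the two values of $\alpha$ for a split move $i$. Put $g_i=0$ for the other moves. Let $y(e)$ be the sum of the values of $y$ over all arcs that come from link $e$. Then $y(e)=0$ if $b(e)=\infty$, and the optimal value of (3) is
$$\phi(\sigma)-\sum_eb(e)y(e)-\sum_{i\text{ split}}a_ig_i. \tag{5}$$
For a split move, add the inequalities $\tau\le\hat c_i+\beta\alpha+y$ of its lower and upper arcs, with coefficients $1-q_i$ and $q_i$. This gives
$$\phi(v,k)\le c_i+y(e)+q_i(1-q_i)g_i+\phi(v',k+p(e)). \tag{6}$$
The same inequality holds for every retained move with one arc. The remaining arcs give
$$\phi\le1\text{ on all states},\qquad\phi\le0\text{ on terminal states},\qquad\phi(v,k)\le\lambda(v,k)+\phi(v,k+1), \tag{7}$$
the last for every retained skip arc.

**Choosing the targets.** We use the Hedge algorithm [9]. In each of $T$ steps, it picks a distribution $\mu$ on $d$ indices, with probabilities exponential in the cumulative gains. It then sees a gain vector $g\in[-2,2]^d$, which may depend on $\mu$. The average of $\langle\mu,g\rangle$ over the steps is at least $\max_i\bar g_i-O(\sqrt{(\log d)/T})$. A bar denotes an average over the steps.

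Our indices are the retained split moves and one dummy whose gain is always $0$. Choose $T=O(K^2\Lambda)$ so that the error term is at most $1/(32K)$. In each step, take $a_i$ to be a non-negative multiple of $q_i(1-q_i)/Q$ in $[K\mu_i-2/Q,\,K\mu_i]$, solve (3), and give the resulting $g$ to Hedge. If the optimal value of (3) is at most $1/2$, we say that the call is *cheap* and stop.

### 4.3 Improving the Potential

**Lemma 3** *If none of the $T$ calls is cheap, we obtain a scaled weight $p'\ge p$ and a potential $\pi'$ for $p'$ that satisfy (1) for $j+1$, with*
$$\sum_eu(e)\big(p'(e)-p(e)\big)\le33K^2\nu .$$

**Proof:**
Let $\gamma\ge0$ be the largest average gain, including that of the dummy. There are at most $mK$ split moves. Hence the average of $\sum_ia_ig_i$ is at least
$$K\gamma-\frac1{32}-\frac{4mK}{Q}\ge K\gamma-\frac1{16}.$$
Averaging (5) gives
$$\bar\phi(\sigma)\ge\tfrac7{16}+K\gamma+\sum_eb(e)\bar y(e). \tag{8}$$
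The averages also satisfy (6) and (7). In particular $\bar\phi(\sigma)\le1$, so $\sum_eb(e)\bar y(e)\le1$.

Define
$$z(e)=\min\{1,\bar y(e)\},\qquad\psi(v,k)=\big(\bar\phi(v,k)-\gamma(K-k)\big)^+ .$$
By (7) and (8), the function $\psi$ takes values in $[0,1]$, vanishes on terminal states, and has $\psi(\sigma)\ge7/16$. We claim that, for every non-terminal state $(v,k)$ and every move $i=(e,k)$ out of it,
$$\psi(v,k)\le\lambda(v,k)+\psi(v,k+1),\qquad\psi(v,k)\le c_i+z(e)+\psi(v',k+p(e)). \tag{9}$$

These inequalities follow from $0\le\psi\le1$ if the corresponding arcs were discarded. The second also follows in this way if $z(e)=1$. In the remaining cases, the first follows from (7) and $\gamma\ge0$.

For the second, the move raises the interpolated level by $\min\{p(e),K-k\}\ge q_i$. The term $-\gamma(K-k)$ therefore increases by at least $\gamma q_i\ge q_i(1-q_i)\bar g_i$, which pays for the extra term in (6). So the inequality holds for $\bar\phi(v,k)-\gamma(K-k)$. Taking positive parts preserves it, because $c_i+z(e)\ge0$. This proves (9).

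Let $\rho=\pi+\Delta\psi$. By (9), $\rho$ satisfies (P1), and it satisfies (P2) with $l(e)+\Delta z(e)$ in place of $l(e)$. We now convert this extra length into weight. Let $p'(e)$ be $p(e)+16Kz(e)$ rounded up to a multiple of $1/Q$, and put
$$\pi'(v,k)=\Big(\rho(v,k)-\frac{\Delta(K-k)}{16K}\Big)^+ .$$
Then $\pi'$ satisfies (P1). To check (P2), we may assume $k+p'(e)<K$. Since $\rho$ is monotone in the level and $z(e)\le p'(e)/(16K)$,
$$\begin{aligned}
\rho(v,k)-\frac{\Delta(K-k)}{16K}
&\le l(e)+\rho(v',k+p'(e))-\frac{\Delta(K-k-p'(e))}{16K}\\
&\le l(e)+\pi'(v',k+p'(e)).
\end{aligned}$$
The last expression is non-negative, so (P2) holds. By (2),
$$\pi'(\sigma)\ge L'-\Delta+\tfrac7{16}\Delta-\tfrac1{16}\Delta\ge L'-\tfrac34\Delta,$$
which is (1) for $j+1$.

Finally, $p'(e)=p(e)$ if $b(e)=\infty$. Every other link satisfies $u(e)\le2K\nu\min\{1,b(e)+1/Q\}$. Therefore
$$\sum_eu(e)\big(p'(e)-p(e)\big)\le32K^2\nu\Big(1+\frac mQ\Big)+2K\nu\,\frac mQ\le33K^2\nu .\qquad\square$$

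### 4.4 Extracting a Flow

Now suppose that a call is cheap, and let $f$ be its flow. Define
$$\Psi(f)=c(f)+\sum_{i\text{ split}}\Big(r_i^++\min\{1,\lambda_i\}\,(-r_i)^+\Big).$$
By (3), (4) and the triangle inequality, $\Psi(f)\le9/16$.

We first remove cycles. A directed cycle of $H$ stays within one level. It consists of single arcs of moves with $p(e)=0$, and of lower arcs of split moves with $p(e)<1$. The potential differences telescope, so its cost is at least $\sum q_i\lambda_i$, summed over its split moves.

Removing $\eta$ units of flow around the cycle thus lowers $c(f)$ by at least $\eta\sum q_i\lambda_i$. It lowers each of these $r_i$ by $\eta q_i$, which raises the corresponding term of $\Psi$ by at most $\eta q_i\lambda_i$. Hence removing a circulation never increases $\Psi$.

One call, with capacities $f$ and cost $-1$ on every arc, finds a circulation whose removal leaves no cycle. We may therefore assume that $f$ is acyclic, that $Q^2f$ is integral, and that $\Psi(f)\le9/16$.

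The *random route* starts at $\sigma$ and leaves each state along an arc chosen with probability proportional to its flow. It uses each arc with probability equal to the flow on that arc. Its moves trace a walk $W$ in $G$ with at most $nK$ links. We call the route *good* if $W$ ends at $t$, $l(W)\le L$ and $p(W)\le K$.

**Lemma 4** *The random route is good with probability at least $1/8$.*

**Proof:**
Generate each step of the route by first choosing the quit arc, the skip arc or a move. If it is a split move $i$, draw a uniform $\omega\in[0,1)$ and take the upper arc when $\omega<f_i^1/(f_i^0+f_i^1)$.

We couple the route with a *shadow* that uses the correct rounding probabilities. The shadow starts at $\sigma$, and accompanies the route until they reach a terminal state or the shadow *stops early*. The rules are as follows.

* If the route quits, the shadow stops early where it is.
* On a skip arc or a move with one arc, the shadow follows the route and pays the cost of the arc.
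* On a split move $i$, the shadow pays $c_i$ and takes the upper arc when $\omega<q_i$. Suppose that it takes the lower arc, the route takes the upper arc, and $\lambda_i\le1$. Then the shadow pays $\lambda_i$, goes up one level and rejoins the route. After any other disagreement, it stops early at the head of its own arc.

A disagreement at move $i$ has probability at most $|r_i|$. In such a disagreement, the shadow takes the lower arc exactly when $r_i<0$. Quit arcs have cost $1$, so the total payment $Y$ satisfies
$$\mathbb E\,Y+\Pr[\text{early stop}]\le\Psi(f)\le\tfrac9{16}. \tag{10}$$

When the shadow is at state $x$ and has traced the walk $W$, put
$$Z=\frac{L'-l(W)-\pi(x)}{\Delta}.$$
By the definition of the costs, $Z$ plus the payment so far is a martingale. The number of steps is bounded, and initially $Z>3/4$ by (2). From now on, let $Z$, $W$ and $x=(v,k)$ denote the final values. Then
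$$\mathbb E\,Z\ge\tfrac34-\mathbb E\,Y. \tag{11}$$

Each move raises the level of the shadow by a random rounding of $p(e)$, truncated at level $K$. All other steps can only raise it. By Lemma 1(b), outside an exceptional event of probability at most $\xi$,
$$k\ge\min\{K,\ 2D(j+1)+p(W)-D\}=\min\{K,\ 2Dj+p(W)+D\}. \tag{12}$$
When (12) holds, Lemma 2 and (1) give $l(W)+\pi(x)\ge L'-\Delta-1/64$. Since $\Delta\ge1/2$, this means $Z\le1+1/32$. In all cases $Z\le2L'$, so the exceptional event contributes at most $2L'\xi\le1/32$ to $\mathbb E\,Z$.

Let $\mathcal A$ be the event that (12) holds and $Z>0$. We have shown that $\mathbb E\,Z\le\Pr[\mathcal A]+1/16$. Together with (10) and (11), this gives
$$\Pr[\mathcal A\text{ and no early stop}]\ge\tfrac34-\tfrac1{16}-\tfrac9{16}=\tfrac18 .$$
On this event the route and the shadow trace the same walk and end at the same terminal state. Since $Z>0$, its level is below $K$. Hence $v=t$, $\pi(x)=0$ and $l(W)<L+1$. Lengths are integers, so $l(W)\le L$. Finally, (12) and $k<K$ give $p(W)<K$. □

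Following random routes one at a time would be too slow. The next proof traces all of them together.

**Lemma 5** *After a cheap call, we can find a feasible flow of value $\nu/16$, in compressed form, all of whose walks have at most $nK$ links and satisfy $p(W)\le K$. This takes $O(1)$ further calls and, in expectation, $mK\Lambda^{O(1)}$ arithmetic operations of depth $\Lambda^{O(1)}$.*

**Proof:**
View $Q^2f$ as $Q^2$ units that enter $\sigma$ on an artificial arc, and ignore arcs and states without flow. Number the units on each arc consecutively.

Suppose that $F_x$ units pass through a state $x$. Lay the ranges of its incoming arcs end to end to form $\{0,\dots,F_x-1\}$, and do the same for its outgoing arcs. Choose an independent uniform shift $s_x$ in this set. Let the unit at incoming position $z$ continue at outgoing position $z+s_x\bmod F_x$.

The flow is acyclic. The history of a unit up to its arrival at $x$ thus depends only on shifts at earlier states, and its outgoing position is uniform given this history. Hence each unit is distributed as the random route.

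To trace the units, compute a topological order of the states. Sorting by shortest path distances with all arc costs $-1$ gives such an order, and Section 3.2 shows how to find these distances.

Let $X$ be an interval of the order. A *piece* of $X$ is a range of consecutive units on an arc entering $X$ that follow the same arcs through $X$ and leave it as a consecutive range, in the same order. A piece stores its size, its entry and exit arcs and positions, a symbol for its walk, and the length and scaled weight of that walk. The walk includes the link of the exit arc, if it has one, but not that of the entry arc.

For a single state, overlaying the incoming ranges with the shifted outgoing ranges gives $O(\deg x)$ pieces. Now suppose that $X$ consists of $X_1$ followed by $X_2$. On every arc from $X_1$ to $X_2$, overlay the two partitions of its units into pieces. Each resulting range is a piece of $X$, whose symbol is the concatenation of two existing symbols. All other pieces of $X_1$ and $X_2$ are already pieces of $X$.

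An overlay has no more ranges than the two partitions together, so the total number of pieces stays $O(mK)$. We merge intervals along a balanced binary tree, and carry out each of its $O(\Lambda)$ rounds by parallel sorting and prefix sums.

The final pieces describe complete routes, and the stored data show which are good. By Lemma 4, the expected fraction of good units is at least $1/8$. This fraction is therefore at least $1/16$ with probability at least $1/15$. Repeat with new shifts until this happens. Keep exactly $Q^2/16$ good units, and assign flow $\nu/Q^2$ to each. The link flows are found by passing these amounts from symbols to their two parts, in the reverse order of the rounds.

An acyclic unit flow carries at most $1$ on any arc, and at most $2K$ arcs come from link $e$. The resulting flow on $e$ is thus at most $2K\nu\min\{1,b(e)\}\le u(e)$. □

### 4.5 The Primal-Dual Algorithm

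**Lemma 6** *Given weights $w\ge0$ and $\nu>0$, at most $J$ stages produce one of the following:*

*(i) a feasible flow of value $\nu/16$ all of whose walks satisfy $w(W)\le1+\delta$;*

*(ii) a dual solution of value at most $\sum_eu(e)w(e)+66JK\nu$.*

**Proof:**
Let $p(e)$ be $Nw(e)$ rounded down to a multiple of $1/Q$. The trivial potential satisfies (1) for $j=0$. Run the stages in order. If a call is cheap, return the flow of Lemma 5. Since $p$ never decreases, its walks satisfy
$$Nw(W)\le p(W)+nK/Q\le K+1\le(1+\delta)N .$$

Otherwise we reach (1) with $j=J$, so $\pi(s,2DJ)>L+1/2$. Suppose that some $P\in\mathcal P_L$ had $p(P)\le N$. Then $2DJ+p(P)+D\le K-1$, and Lemma 2 would give $\pi(s,2DJ)\le L+1/64$, a contradiction. Hence $p/N$ is a dual solution. By Lemma 3, its value exceeds $\sum_eu(e)w(e)$ by at most $33JK^2\nu/N\le66JK\nu$. □

**Lemma 7** *Given $F>0$, we can find a feasible flow of value $(1-3\delta)F$ or a dual solution of value at most $(1+\delta)F$, using $O(JK\Lambda/\delta^3)$ applications of Lemma 6.*

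**Proof:**
Put $\nu=\delta F/(66JK)$. Choose an integer $M=O(JK\Lambda/\delta^3)$ such that
$$A:=\frac{M\nu}{16F}\ge\frac{1+\ln m}{\delta^2}.$$
Maintain integers $x(e)$, initially equal to $M$, and let $S=\sum_ex(e)$. In each of $M$ rounds, apply Lemma 6 with
$$w(e)=\frac{F\,x(e)}{u(e)\,S}.$$
Since $\sum_eu(e)w(e)=F$, outcome (ii) gives the required dual solution. In outcome (i), let $h(e)\le u(e)$ be the flow on link $e$. Multiply $x(e)$ by $1+\delta h(e)/u(e)$ and round up.

We have $\sum_eh(e)w(e)\le(1+\delta)\nu/16$. One round therefore multiplies $S$ by at most
$$\Big(1+\frac{\delta(1+\delta)\nu}{16F}\Big)\Big(1+\frac1M\Big).$$
After $M$ rounds,
$$\ln(S/M)\le\ln m+1+\delta(1+\delta)A\le\delta(1+2\delta)A .$$

Let $h^*(e)$ be the total flow on $e$ over all rounds. As $1+\delta a\ge(1+\delta)^a$ for $0\le a\le1$, we have $x(e)/M\ge(1+\delta)^{h^*(e)/u(e)}$. Hence
$$\frac{h^*(e)}{u(e)}\le\frac{\delta(1+2\delta)A}{\ln(1+\delta)}\le\frac{(1+2\delta)A}{1-\delta/2}\le\frac A{1-3\delta}.$$
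The sum of the $M$ flows has value $AF$. Multiplying it by $(1-3\delta)/A$ gives the required feasible flow. □

**Theorem 8** *For LCMF with integer lengths and capacities and $0<\epsilon\le1/2$, there is a randomized algorithm that returns a feasible flow in compressed form and a dual solution. The value of the flow is at least $1-\epsilon$ times that of the dual solution, and hence at least $(1-\epsilon)\,\mathrm{OPT}$.*

*The algorithm solves $O(\Lambda^{14}/\epsilon^9)$ MCF instances. Each has $O(nK)$ nodes, $O(mK)$ arcs and integer data bounded by $(mK)^{O(1)}$, where $K=O(\Lambda^3/\epsilon^2)$. The rest of the computation takes expected work $m(\Lambda/\epsilon)^{O(1)}$ and expected depth $(\Lambda/\epsilon)^{O(1)}$.*

**Proof:**
Either $\mathcal P_L$ is empty or $1\le\mathrm{OPT}\le mU$. We apply Lemma 7 to values of the form $F_i=(1+\delta)^i/2$. If $F_0$ yields a dual solution, then $\mathrm{OPT}<1$. In that case $\mathcal P_L$ is empty, and we return the zero flow and $w=0$.

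Otherwise $F_0$ yields a flow. The first $F_i\ge2mU$ must yield a dual solution, because $\delta\le1/10$. Binary search maintains an index that has yielded a flow and a larger index that has yielded a dual solution. After $O(\log(\Lambda/\delta))=O(\Lambda)$ tests these indices are adjacent. The ratio of the two values is then at least
$$\frac{1-3\delta}{(1+\delta)^2}\ge1-5\delta\ge1-\epsilon .$$

There are $O(\Lambda)$ tests, $O(JK\Lambda/\epsilon^3)$ rounds per test, at most $J$ stages per round, and $O(K^2\Lambda)$ calls per stage. The product is $O(\Lambda^5K^3/\epsilon^3)=O(\Lambda^{14}/\epsilon^9)$. The instances have the stated sizes by Section 4.2.

Apart from Lemma 5 and the processing in Section 3.2, the work between calls consists of operations on single arcs or states, sums and maxima. Each call therefore accounts for $mK\Lambda^{O(1)}$ arithmetic operations, of depth $\Lambda^{O(1)}$.

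All numbers have $(\Lambda/\epsilon)^{O(1)}$ bits. Scaled weights are multiples of $1/Q$. The $x(e)$ are integers bounded as in Lemma 7. The Hedge probabilities are needed only to within $1/(2KQ)$. The values of a potential share a denominator, which gains $O(\Lambda)$ bits in each of the $J$ stages. The bounds on work and depth follow. □

**Corollary 9** *Under the assumptions of Theorem 8, its output can be computed within each of the following expected bounds, where $\kappa=(\Lambda/\epsilon)^{O(1)}$:*

*(a) sequential time $m\kappa$;*

*(b) work $(m+n^{3/2})\kappa$ and depth $\sqrt n\,\kappa$, if $G$ has no parallel links;*

*(c) work $m^{O(1)}\kappa$ and depth $\kappa$.*

*In particular, $(1-\epsilon)$-approximate LCMF is in RNC when $\log L$, $\log U$ and $1/\epsilon$ are polylogarithmic in $m$.*

**Proof:**
Use algorithms (A), (B) and (C), respectively. For (b), at most a constant number of arcs join any two nodes in our instances. These parallel arcs can be removed by giving each node a constant number of auxiliary entry nodes. For (c), the data of every instance are bounded by $(mK)^{O(1)}$, even if $L$ and $U$ are not. Algorithm (C) therefore takes polynomial work. □

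## 5 Conclusions

For integer data, approximating the capacity between two nodes under a strict path length bound reduces to $(\Lambda/\epsilon)^{O(1)}$ minimum cost flow computations. For fixed $\epsilon$ and polynomially bounded data, the reduction has near-linear expected work and polylogarithmic expected depth. Future sequential or parallel improvements for minimum cost flow will therefore carry over to LCMF. We leave open whether the parallel reduction can be made deterministic, whether its dependence on $\log L$ can be removed, and how far the exponent of $1/\epsilon$ can be lowered.
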